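# A Coding Theorem for the Inductively Coherent Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to assign probabilities to mathematical statements is to sample random programs, read their outputs as axioms, and keep each program that is consistent with those already kept. Garrabrant, Fallenstein, Demski, and Soares introduced the resulting prior $P^*$ and gave it an inductively coherent approximation. This prior favors simple hypotheses, but its consistency checks require a halting oracle, so it might also favor some very complex ones. We show that it does not. In any computable family of consistent, mutually exclusive sentences $\phi_x$, the quantity $-\log P^*(\phi_x)$ equals the Kolmogorov complexity of $x$ up to a worst-case error of $\Theta(\log|x|)$. This holds for every universal machine. The proof rests on a sharp bound on how often a greedy algorithm, run in random order, must revise its answer as constraints accumulate. The same bound yields an inductively coherent approximation whose probability for each sentence moves only a finite total distance. Infinite hypotheses behave differently: unlike Solomonoff's prior, $P^*$ gives positive probability to an individual uncomputable sequence.

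## 1 Introduction

A standard argument for priors built from random programs is that they implement Occam's razor. The precise statement is the coding theorem (Levin 1974; Chaitin 1975): a random program outputs the string $x$ with probability $2^{-K(x)}$ up to a constant factor, where $K$ is prefix Kolmogorov complexity. One half of this is immediate, since a shortest program might be sampled. The substantial half says that *only* simple strings are likely.

Random sampling has also been used to define priors over logical sentences. Demski (2012) builds a complete theory by sampling sentences and discarding those that would cause a contradiction. Garrabrant, Fallenstein, Demski, and Soares (2016) instead sample programs, each of which may print infinitely many sentences. They show that the resulting distribution $P^*$ has an *inductively coherent* approximation, meaning roughly one that comes to respect efficiently generated logical patterns without waiting for their proofs. They also observe the easy half of Occam's razor: a consistent sentence printed by a short program has high probability.

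Does the other half hold? There is reason to doubt it. The construction of $P^*$ asks infinitely many undecidable questions, and the answers shape the theory it builds. A halting oracle can find strings of enormous complexity from very short descriptions, so $P^*$ could conceivably be confident in a hypothesis that no short program can name.

In this paper, we prove that the other half holds with a logarithmic error, and that an error of this order is unavoidable. Section 2 states the result and shows that it depends on the use of programs that run forever: if only halting programs are sampled, the resulting theory almost surely solves the halting problem. In Section 3 we bound the number of times a computable reasoner must revise its guess about which samples are kept. Section 4 derives the coding theorem, and Section 5 turns to infinite hypotheses. We end with some open problems.

**Other Related Work.** Logical induction (Garrabrant, Benson-Tilsen, Critch, Soares, and Taylor 2016) is the main successor to inductive coherence, and §4.6 of that work contains the closest results we know. The limit of a logical inductor satisfies Occam lower bounds and strictly dominates the universal semimeasure; for instance, it gives positive probability to the class of sequences encoding completions of arithmetic. Those results supply neither a matching upper bound nor an individual uncomputable sequence of positive probability. Mercier, Lopez-Wild, and Spiegel (2026) study the arithmetical complexity of logical priors, including limit computable ones.

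We borrow several tools. The recurrence in Section 3 is familiar from the Random-Facet simplex algorithm (Kalai 1992; Matoušek, Sharir, and Welzl 1996; Gärtner 2002). Our extremal example is a relative of the randomized counter of Friedmann, Hansen, and Zwick (2014), who also discuss its connection with increasing subsequences. Censor-Hillel, Haramaty, and Karnin (2016) use random order to limit revisions of greedy independent sets in graphs. The sieves of Section 4 are in the spirit of Valiant and Vazirani (1986).

## 2 Simplicity and the Prior $P^*$

Fix a consistent, computably enumerable (c.e.) theory $T$ extending Peano Arithmetic. Fix a machine $U$ that reads an infinite bitstring $b$, at most one bit per step, and prints sentences. Write $U(b)$ for the set it prints, and $U_s(b)$ for the part printed within $s$ steps. We assume $U$ is universal: for every machine $V$ of this kind there is a string $v$ such that $U$ on $vb$ simulates $V$ on $b$, with polynomial slowdown. A finite string $w$ *prints* $S$ if $U(wb)=S$ for all $b$.

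**Definition 1 (The Prior).** Let the *samples* $b_1,b_2,\ldots$ be independent uniform infinite bitstrings, and put $S_0=T$. If $S_{t-1}\cup U(b_t)$ is consistent, sample $t$ is *accepted* and $S_t$ is this union. Otherwise $S_t=S_{t-1}$. Let $T^*=\bigcup_tS_t$ and $P^*(\phi)=\Pr[\phi\in T^*]$.

Almost surely every finite string begins some sample, so $T^*$ is complete and consistent. By looking at the first sample, we see that if $w$ prints a set $S$ consistent with $T$, then

$$\Pr[S\subseteq T^*]\ge 2^{-|w|}.\tag{1}$$

**Definition 2 (Hypothesis Family).** A *hypothesis family* is a computable assignment of a sentence $\phi_x$ to each finite bitstring $x$, such that each $\phi_x$ is consistent with $T$, and $T\vdash\neg(\phi_x\wedge\phi_y)$ whenever $x\ne y$.

For example, there is a program $f$ for which $T$ cannot rule out any output (Kripke 1962). The sentences "$f$ outputs $x$" then form a hypothesis family. Our upper bound applies to a wider class of questions about $T^*$.

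**Definition 3 (Observable).** An *observable* $X$ is a c.e. set of pairs $(\psi,x)$, read "$\psi$ is a witness for $x$," such that any two witnesses for different strings are jointly inconsistent with $T$. We write $X=x$ if $T^*$ contains a witness for $x$. It may happen that $X$ takes no value.

Every hypothesis family is an observable. So is the output of any machine that uses $T^*$ as an oracle: the witnesses for $x$ are the conjunctions of oracle answers that lead to the output $x$.

Throughout, logarithms are in base 2. Implicit constants may depend on $T$, $U$, and the family or observable, but not on $x$.

**Theorem 1 (Coding Theorem).** *For every observable $X$ and all sufficiently long $x$, writing $k=K(x)$,*

1. $\Pr[X=x]\le |x|^{O(1)}\,2^{-k}$, *and*
2. $\Pr[X=x]\le 2^{-k+O(\log k\,(\log\log k)^2)}$.

*For every hypothesis family, we also have $P^*(\phi_x)=\Omega(2^{-K(x)})$.*

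The last claim follows from (1), using a machine that decodes a description of $x$ and prints $\phi_x$. The upper bounds are proved in Section 4. Together they show that the ratio of $-\log P^*(\phi_x)$ to $K(x)$ tends to 1, whichever theory, machine, and family we choose.

One might hope for a constant error, as in the classical theorem. This is never possible. The following proof adapts the argument by which Levin (2013) and Stephan (2006) show that completions of arithmetic are hard to generate; see also Bienvenu and Porter (2016).

**Theorem 2.** *For every hypothesis family and every power of two $L\ge2$, some $x$ of length $L$ satisfies*

$$P^*(\phi_x)=\Omega\!\left(\frac{L}{\log^2L}\,2^{-K(x)}\right).$$

*Consequently, $\max_{|x|\le n}\,\bigl|K(x)+\log P^*(\phi_x)\bigr|=\Theta(\log n)$.*

*Proof.* Give each $x$ the weight $2^{-K(x)}$, and approximate these weights from below. Start with $A=\{0,1\}^L$. Whenever the approximate weight of $A$ exceeds $2/L$, split $A$ into two parts of equal size and remove the heavier. Each removal takes away more than $1/L$ of a total weight of at most 1, so there are fewer than $L$ removals. The final $A$ is therefore nonempty, and its weight is at most $2/L$.

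Since $L$ is a power of two, a string of length $2\log\log L+O(1)$ prints $\bigvee_{|x|=L}\phi_x$ together with $\neg\phi_x$ for each removed $x$. This set is consistent with $T$, because it follows from $\phi_x$ for any $x\in A$. By (1), $\sum_{x\in A}P^*(\phi_x)=\Omega(1/\log^2L)$. Comparing this sum with the weight of $A$ gives the required $x$. The last claim follows by combining this with Theorem 1. ∎

Theorem 1 is not a general feature of priors that discard inconsistent samples. Let $T^\circ$ be built as in Definition 1, except that we skip every sample on which $U$ fails to halt. This is Demski's construction, with sentences drawn as the conjoined outputs of random halting programs.

**Theorem 3.** *A single oracle machine decides the halting problem from $T^\circ$ with probability 1. Consequently, there are strings $x_n$ with $K(x_n)\ge2^n$ and an observable that, evaluated in $T^\circ$, equals $x_n$ with probability $\Omega(n^{-2})$.*

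*Proof.* We use a representation trick going back to Ehrenfeucht and Feferman (1960) and Shepherdson (1961). Given a program $e$ and a sentence $\sigma$, use the recursion theorem to define a program $g$, and let $\theta_{e,\sigma}$ say "$g$ outputs 1." The program $g$ runs $e$ while searching for a proof of $\theta_{e,\sigma}$ from $T+\sigma$. It outputs 1 if $e$ halts first, and 0 if the proof appears first. Output 0 would make $T+\sigma$ inconsistent. So if $T+\sigma$ is consistent, it proves $\theta_{e,\sigma}$ exactly when $e$ halts.

Let $C_s=\bigcup_bU_s(b)$, a finite set computable from $s$. Put

$$\chi_{e,s}=\bigvee_\sigma(\sigma\wedge\neg\theta_{e,\sigma}),$$

where $\sigma$ ranges over the conjunctions that assert or deny each member of $C_s$. If $e$ halts, $T$ refutes every $\chi_{e,s}$. If $e$ does not halt, $\chi_{e,s}$ can be added consistently to any consistent theory $T\cup C$ with $C\subseteq C_s$.

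Suppose $e$ does not halt. Let $v$ encode the machine that simulates $U$ silently and, if $U$ halts at step $s$, prints $\chi_{e,s}$ and halts. Condition on $b_1,\ldots,b_t$, and let $m$ bound the running times of those that halt. The set $H$ of inputs on which $U$ halts after more than $m$ steps has positive measure. The first later sample in $H\cup vH$ lies in $vH$ with probability at least $2^{-|v|-1}$. In that case it prints $\chi_{e,s}$ for some $s>m$. It is accepted, since everything accepted earlier lies in $C_m$.

So the event that $T^\circ$ contains some $\chi_{e,s}$ has conditional probability at least $2^{-|v|-1}$ at every time $t$. By Lévy's zero–one law, it has probability 1. To decide whether $e$ halts, run $e$ while searching $T^\circ$ for some $\chi_{e,s}$.

For the last claim, fix a hypothesis family. An oracle machine can search for an $n$ with $\phi_{1^n}\in T^\circ$, and then use the halting problem to output the first string of complexity at least $2^n$. Each $n$ is found with probability $\Omega(n^{-2})$, as in (1). ∎

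## 3 Counting Revisions

A computable reasoner can guess which of the first $t$ samples are accepted, and revise the guess whenever it finds a contradiction. A single contradiction can change the fate of every later sample, so the guess may pass through all $2^t$ possibilities. We show that random order makes the expected number much smaller.

**Definition 4 (Shrinking System).** A *shrinking system* on a finite set $E$ is a finite or infinite sequence $\Delta_0\supseteq\Delta_1\supseteq\cdots$ of families of subsets of $E$, each containing $\emptyset$ and closed under taking subsets. Given an ordering of $E$, the *greedy set at stage $s$* is formed by scanning $E$ and adding each element whenever the result lies in $\Delta_s$.

If the greedy sets at two stages differ, the first element on which they differ belongs to the earlier set. Thus the greedy sets decrease lexicographically, and an abandoned set never returns.

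For $\lambda>0$, define

$$F_\lambda(t)=\sum_{k=0}^t\binom tk\frac{\lambda^k}{k!},\qquad\text{so that}\qquad F_\lambda(t)\le\sum_{k\ge0}\frac{(\lambda t)^k}{(k!)^2}\le e^{2\sqrt{\lambda t}}.$$

Pascal's rule and the identity $\sum_{j<t}\binom jk=\binom t{k+1}$ give

$$F_\lambda(t)=F_\lambda(t-1)+\frac\lambda t\sum_{j=0}^{t-1}F_\lambda(j).\tag{2}$$

**Theorem 4.** *Fix a shrinking system on $t$ elements, order the elements uniformly at random, and let $N$ be the number of distinct greedy sets over all stages. Then*

$$\mathbb E N\le F_1(t)\le e^{2\sqrt t}\qquad\text{and}\qquad\mathbb E N^2\le F_{3/2}(t)^2\le e^{5\sqrt t}.$$

*For every $t$, some system has $\mathbb EN=F_1(t)$.*

*Proof.* We use induction on $t$. For $t=0$ we have $N=1$. Call an element $a$ *alive* at stage $s$ if $\{a\}\in\Delta_s$. Each element is alive on an initial segment of stages. Label the elements $a_0,\ldots,a_{t-1}$ in nonincreasing order of lifetime, and condition on $a_j$ coming first in the random order.

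While $a_j$ is alive, the greedy set consists of $a_j$ together with the greedy set of

$$\{I\subseteq E\setminus\{a_j\}:I\cup\{a_j\}\in\Delta_s\},$$

which is a shrinking system on $t-1$ elements. Once $a_j$ is dead, so are $a_{j+1},\ldots,a_{t-1}$. From then on, the greedy set is that of a shrinking system on the $j$ elements $a_0,\ldots,a_{j-1}$. Neither system depends on the order of the remaining elements, which is still uniform.

Hence $N\le N'+N''$, where $N'$ and $N''$ count the greedy sets of these two systems (zero for a system with no stages). The conditional expectation of $N$ is at most $F_1(t-1)+F_1(j)$. Averaging over $j$ and applying (2) gives the first bound.

For the second, write $F=F_{3/2}$. By Minkowski's inequality, the conditional expectation of $N^2$ is at most

$$\bigl(F(t-1)+F(j)\bigr)^2\le F(t-1)^2+3F(t-1)F(j).$$

By (2), the average of the right side is $F(t-1)^2+2F(t-1)\bigl(F(t)-F(t-1)\bigr)$, which is at most $F(t)^2$.

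For equality, take $E=\{0,\ldots,t-1\}$ and give $I\subseteq E$ the weight $\sum_{i\in I}2^i$. For $0\le s<2^t$, let $\Delta_s$ contain the sets whose weight is at most the capacity $2^t-1-s$. A set $I$ is greedy at some stage exactly when it is greedy at the capacity equal to its weight. This happens exactly when each $j\notin I$ exceeds all members of $I$ that come after $j$ in the order.

Read the order backwards. Such a set is determined by its successive maxima, since it must include every element smaller than its maximum so far. These maxima can be any increasing subsequence. So $N$ is the number of increasing subsequences of a random permutation, including the empty one, and its expectation is $\sum_k\binom tk/k!$. ∎

We now apply this to the samples. Let $T_s$ contain the first $s$ theorems in a computable enumeration of all theorems of $T$. For a finite set $I$ of indices, put

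$$\Gamma_s(I)=T_s\cup\bigcup_{i\in I}U_s(b_i).$$

Call a set of sentences *satisfiable* if it is propositionally satisfiable, treating atomic and quantified sentences as variables. For finite sets this is decidable. By compactness, $T\cup\bigcup_{i\in I}U(b_i)$ is consistent exactly when every $\Gamma_s(I)$ is satisfiable.

The sets $I\subseteq\{1,\ldots,t\}$ with $\Gamma_s(I)$ satisfiable form a shrinking system. Let $G_s(t)$ be its greedy set in the natural order, and let $N_t$ be the number of distinct values of $G_s(t)$. For all large $s$, $G_s(t)$ is the set of accepted samples among the first $t$. Randomly permuting $b_1,\ldots,b_t$ does not change their distribution, so the bounds of Theorem 4 apply to $N_t$.

We also need to stop at a random time. The *waiting time* for strings $w_1,\ldots,w_r$ is the index reached by waiting for a sample that begins with $w_1$, then for a later one that begins with $w_2$, and so on through $w_r$.

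**Lemma 1.** *If $2^{-|w_i|}\ge q>0$ for every $i$, the waiting time $\tau$ satisfies $\mathbb EN_\tau\le2^re^{16/q}$.*

*Proof.* Until the wait is over, each sample advances it with conditional probability at least $q$. If $B$ is binomial with parameters $t-1$ and $q$, then

$$\Pr[\tau\ge t]\le\Pr[B\le r-1]\le2^{r-1}\,\mathbb E2^{-B}=2^{r-1}(1-q/2)^{t-1}\le2^re^{-qt/2}.$$

By Cauchy–Schwarz and the inequality $\tfrac52\sqrt t\le\tfrac{qt}8+\tfrac{25}{2q}$,

$$\mathbb EN_\tau\le\sum_{t\ge1}\sqrt{\mathbb EN_t^2\,\Pr[\tau=t]}\le2^{r/2}e^{25/(2q)}\sum_{t\ge1}e^{-qt/8}\le2^{r/2}e^{25/(2q)}\,\frac8q\le2^re^{16/q}.\qquad∎$$

This already has a consequence for approximation. Let $\Phi_n=\Gamma_{2^n}(G_{2^n}(2^n))$, and let $M_n(\phi)$ be the probability that $\Phi_n$ propositionally implies $\phi$. This event depends on finitely many sample bits, so $M_n(\phi)$ is a rational computable from $n$ and $\phi$. The scheme $M$ is a variant of the one given by Garrabrant, Fallenstein, Demski, and Soares.

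**Theorem 5.** *The scheme $M$ is inductively coherent, converges to $P^*$, and satisfies*

$$\sum_n|M_{n+1}(\phi)-M_n(\phi)|<\infty\qquad\text{for every sentence }\phi.$$

*Proof.* The first two claims are checked in Appendix A. For the third, choose $w$ that prints $\{\neg\phi\}$ within some number $s_0$ of steps, and let $\tau$ be its waiting time. Let $Y_n$ be the indicator that $\Phi_n$ propositionally implies $\phi$.

Once $2^n\ge\max(\tau,s_0)$, we have $Y_n=1$ exactly when $\tau\notin G_{2^n}(\tau)$. Greedy sets never return, so $Y_n$ changes at most $\tau+s_0+N_\tau$ times. This has finite expectation by Lemma 1, and $M_n(\phi)=\mathbb EY_n$. ∎

Summing the upward and downward moves separately shows that each $P^*(\phi)$ is a difference of two lower semicomputable reals. Such reals form a proper subclass of the limit computable reals (Ambos-Spies, Weihrauch, and Zheng 2000), so Theorem 5 does not follow from approximability alone.

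## 4 Proof of the Coding Theorem

We use the classical coding theorem in the following form: if $\mu\ge0$ is a lower semicomputable function on strings with finite sum, then $\mu(x)=O(2^{-K(x)})$.

Fix an observable $X$. Some sampled programs deny values of $X$ at random. We will see that after about $\log^2L$ samples, these programs have narrowed the possible values of length $L$ to a short list. A computable reasoner does not know the correct list, but it can enumerate one list for each guess it makes. By Section 3, the expected number of guesses is polynomial in $L$.

To *exclude* a string is to print the negations of all its witnesses.

**Definition 5 (Sieve).** Let $D$ be a set of strings. A string $w$ is a *$j$-sieve for $D$* if, on each input $wb$, the machine $U$ excludes some set of strings and prints nothing else, and if for uniform $b$ the members of $D$ are *spared* (left out of that set) independently with probability $2^{-j}$.

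**Lemma 2.** *Suppose that from each power of two $L\ge2$ we can compute a decision procedure for a set $D_L$, a rational $q_L>0$, and $j$-sieves for $D_L$ for $j=1,2,4,\ldots,L$, each of length at most $\log(1/q_L)$. Then for all such $L$ and all $x\in D_L$,*

$$\Pr[X=x]\le3\cdot2^{-L}+O\bigl(L^4e^{16/q_L}\,2^{-K(x)}\bigr).$$

*Proof.* Let $w_\infty$ be a string that excludes every string and prints nothing else. We may assume $q_L\le2^{-|w_\infty|}$, since this affects only the implicit constant.

Write $L=2^m$. For $0\le i\le m$, put

$$j_i=L/2^i,\qquad a_i=6L\cdot2^{i+j_i}.$$

Wait in turn for the sieves with parameters $j_0,\ldots,j_m$, and then for $w_\infty$. Call the resulting times $t_0<\cdots<t_m<\tau$. At each $t_i$, the bits following the sieve's prefix are uniform and independent of the past.

*Few values remain.* Let $A_t$ be the set of $y\in D_L$ that have a witness consistent with $S_t$. These sets decrease. If a sieve sampled at time $t$ spares some $y\in A_{t-1}$, then it is accepted, because any witness for $y$ implies in $T$ everything it prints. In that case $A_t$ contains only spared strings.

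Fix $x\in D_L$. Call step $i$ *good* if $x\notin A_{t_i}$ or $|A_{t_i}|\le a_i$. Write $A=A_{t_i-1}$. The step is automatically good unless $x\in A$ and $|A|>a_i$, so assume both.

At step 0, the sieve spares no member of the possibly infinite set $A$ with probability at most $e^{-6L}$. It spares $x$ with probability $2^{-L}$. Outside these two events the step is good.

Now let $i\ge1$, and suppose the previous step was good. Then $a_i<|A|\le a_{i-1}$. The number of spared members of $A$ is binomial with mean $\lambda=|A|2^{-j_i}$, and $6L\le\lambda\le a_i/2$. By the Chernoff bound, this number lies in $(0,2\lambda)$ except with probability at most $e^{-\lambda}+e^{-\lambda/3}\le2e^{-2L}$. When it does, the step is good.

All steps are therefore good except with probability at most

$$2^{-L}+e^{-6L}+2me^{-2L}\le3\cdot2^{-L}.$$

If all steps are good and $X=x$, then $x$ lies in every $A_t$, so $|A_\tau|\le a_m=12L^2$.

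*The remaining values can be listed.* For a finite set $I$ of indices, run a fixed search for a proof from $T\cup\bigcup_{i\in I}U(b_i)$ of a finite disjunction of witnesses, whose associated strings include at most $12L^2$ members of $D_L$. Let $\Lambda(I)$ consist of those members for the first proof found. If none is found, let $\Lambda(I)$ be empty.

Suppose all steps are good and $X=x$, and let $I$ be the set of accepted samples up to $\tau$. Sample $\tau$ was rejected, since it denies every witness. By compactness, $S_\tau$ proves a finite disjunction of witnesses. We may delete the disjuncts that $S_\tau$ refutes, and then every associated string in $D_L$ lies in $A_\tau$. So the search succeeds. Whichever disjunction it finds, $T^*$ contains one of the disjuncts, and that disjunct must be a witness for $x$. Hence $x\in\Lambda(I)$.

*There are few lists.* Define

$$\mu_L(y)=\Pr\bigl[y\in\Lambda(G_s(\tau))\text{ for some }s\bigr].$$

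When this event occurs, a finite computation on the samples verifies it. Thus $\mu_L(y)$ is lower semicomputable uniformly in $L$ and $y$. Since $G_s(\tau)$ is eventually the true accepted set,

$$\Pr[X=x]\le3\cdot2^{-L}+\mu_L(x).$$

Lemma 1, with $r=m+2$, gives

$$\sum_y\mu_L(y)\le12L^2\,\mathbb EN_\tau\le48L^3e^{16/q_L}.$$

So $\mu=\sum_LL^{-4}e^{-16/q_L}\mu_L$, summed over powers of two, is lower semicomputable with finite sum. The classical coding theorem gives $\mu(x)=O(2^{-K(x)})$, which proves the lemma. ∎

*Proof of Theorem 1.* For the first bound, let $D_L=\{y:L/2<|y|\le L\}$. Consider one machine that does the following for all $L=2^m$ in parallel. It reads its first $d=\lceil\log(m+1)\rceil$ input bits as an integer $i$. It assigns disjoint blocks of $2^i$ later input bits to the members of $D_L$, and excludes each member unless its block is all zeros. Blocks used for different $L$ may overlap.

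The encoding of this machine, followed by the $d$-bit numeral for $i$, is a $2^i$-sieve for $D_L$. Lemma 2 therefore applies with $1/q_L=O(\log L)$, giving

$$\Pr[X=x]\le3\cdot2^{-L}+L^{O(1)}2^{-K(x)}.$$

Since $K(x)\le L+O(\log L)$, the second term absorbs the first. Since $L<2|x|$, the first bound follows.

For the second bound, let every $D_L$ be the set of all strings. Use a machine that reads $i$ in a self-delimiting code of length $\log i+2\log\log i+O(1)$ for large $i$, and then treats all strings by disjoint blocks as above. Lemma 2 applies with $1/q_L=O(\log L\,(\log\log L)^2)$. Take $L$ to be the least power of two with $L\ge K(x)$. ∎

## 5 Infinite Hypotheses

For finite outcomes, Theorem 1 says that $P^*$ behaves much like an ordinary randomized algorithm. A randomized algorithm can produce a given infinite sequence with positive probability only if that sequence is computable (de Leeuw, Moore, Shannon, and Shapiro 1956). In particular, Solomonoff's prior gives each uncomputable sequence probability zero. Here $P^*$ behaves differently.

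Let $\alpha_0,\alpha_1,\ldots$ be any computable sequence of sentences for which every pattern of truth values is consistent with $T$. Such sequences exist (Mostowski 1961). For $Z\subseteq\mathbb N$, put

$$[Z]=\{\alpha_n:n\in Z\}\cup\{\neg\alpha_n:n\notin Z\}.$$

**Theorem 6.** *There is an uncomputable c.e. set $Z$ such that $\Pr\bigl[[Z]\subseteq T^*\bigr]>0$.*

The proof is in Appendix B. Like our other results, it applies to every universal machine. By continuity of probability, once $P^*$ is conditioned on a sufficiently long initial part of $Z$, it gives probability above $0.99$ to the entire uncomputable remainder.

## 6 Conclusions

Although it is defined with a halting oracle, $P^*$ weighs mutually exclusive hypotheses by their ordinary Kolmogorov complexity, with a worst-case error of logarithmic order. Two features of its definition are responsible. Programs that run forever quickly narrow down the possible answers to a question, and random order limits how often the resulting list must be revised.

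Several questions remain. Theorems 1 and 2 do not determine the best coefficient of $\log|x|$, which may depend on $U$. We also do not know whether the factor $(\log\log k)^2$ can be removed from the second bound. Theorem 3 concerns sentences drawn from halting programs, and does not cover Demski's construction with weights based on sentence length. Finally, it would be interesting to characterize the infinite sequences that receive positive probability, and to know whether $P^*$ can be the limit of a logical inductor.

## A Proof that $M$ is Inductively Coherent

A sequence of sentences is *quickly computable* if a machine lists it in order and reaches term $n$ in time polynomial in $n$. Inductive coherence consists of three requirements, in which all sequences are quickly computable:

1. $M_n(\bot)\to0$.
2. If $T\vdash\phi_n\to\phi_{n+1}$ for every $n$, then $M_n(\phi_n)$ converges.
3. If $T$ proves for every $n$ that exactly one of $\phi_n,\psi_n,\chi_n$ holds, then $M_n(\phi_n)+M_n(\psi_n)+M_n(\chi_n)\to1$.

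We follow the argument of Garrabrant, Fallenstein, Demski, and Soares (2016), which rests on two facts about a quickly computable sequence $\{\phi_n\}$.

First, with probability tending to 1, $\Phi_n$ propositionally decides $\phi_n$. A string of length $O(\log n)$ prints $\{\phi_n\}$ in polynomial time, and with probability tending to 1 it begins one of the first $2^n$ samples. For large $n$, if that sample is in the greedy set then $\phi_n\in\Phi_n$. Otherwise $\Phi_n\cup\{\phi_n\}$ is unsatisfiable.

Second, almost surely, if $T^*$ contains every $\phi_n$, then $\phi_n\in\Phi_n$ for all large $n$. Some sample runs a machine that quickly lists the sequence. It is accepted because its output lies in $T^*$, so it belongs to the greedy set at all late stages.

Requirement 1 holds because $\Phi_n$ is satisfiable. For requirement 2, either $T^*$ contains some $\phi_k$, and hence every $\phi_{\max(n,k)}$, or it contains every $\neg\phi_n$. By the second fact, the indicator that $\Phi_n$ implies $\phi_n$ converges almost surely to the indicator of the first alternative. Bounded convergence gives requirement 2. Taking a constant sequence also gives $M_n(\phi)\to P^*(\phi)$.

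For requirement 3, apply the first fact to each of the three sequences, and the second to the theorems saying that exactly one term holds. With probability tending to 1, $\Phi_n$ implies exactly one of the three. ∎

## B Proof that $P^*$ Believes an Uncomputable Sequence

We combine Post's construction of a simple set with restraints in the style of Kučera and Terwijn (1999). For each level $k\ge1$, a short program called a *guard* will assert an initial part of $[Z]$. That part will be long enough that, once it is accepted, no contradiction with the rest of $[Z]$ is likely to be accepted before the next guard arrives.

Write $[Y]_s$ for the part of $[Y]$ concerning $\alpha_0,\ldots,\alpha_{s-1}$, and put $\varepsilon_k=2^{-4^k}$. Let $\beta_k(Y,s)$ be the expected number of sets $I\subseteq\{1,\ldots,2^{k+1}\}$ for which $\Gamma_s(I)\cup[Y]_s$ is unsatisfiable. This is a rational computable from $k$, $s$, and $[Y]_s$, and it is at most $2^{2^{k+1}}$.

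Let $W_1,W_2,\ldots$ list the c.e. sets. We enumerate $Z$ in stages. At stage $s\ge1$, let $Y$ be the part enumerated so far, and do the following.

1. For each level $k\le s$, appoint a new guard if the level has none. If the guard is new, or if $\beta_k(Y,s)>\gamma_k+\varepsilon_k$, then *update* it: set $\ell_k=s$ and $\gamma_k=\beta_k(Y,s)$, and have it print $[Y]_s$.
2. Look for the least unserved $e\le s$ such that $W_e$ has by now enumerated some $n>2e$ with $n\ge\max(\ell_1,\ldots,\ell_e)$. If there is one, put such an $n$ into $Z$, mark $e$ as served, and dismiss the guards at all levels above $e$.

Each $e$ is served at most once, so level $k$ has at most $k$ guards. Its last guard is updated finitely often, because each update after the first raises the bounded quantity $\gamma_k$ by more than $\varepsilon_k$. From now on, $\ell_k$ and $\gamma_k$ denote their final values. Note that $\ell_k\ge k$.

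Since these values settle, $Z$ meets every infinite $W_e$. The condition $n>2e$ makes the complement of $Z$ infinite. Hence that complement is not c.e., and $Z$ is uncomputable.

While a guard remains in place, no number below its current length enters $Z$. So the last guard at level $k$ prints exactly $[Z]_{\ell_k}$, and $\gamma_k=\beta_k(Z,\ell_k)$. Given $k$ and $j\le k$, a machine can simulate the construction and copy the $j$th guard at level $k$. Thus some string $g_k$ prints $[Z]_{\ell_k}$ and satisfies $2^{-|g_k|}\ge c/k^3$, where $c>0$ is constant.

Let $B_k$ be the event that, for some $I\subseteq\{1,\ldots,2^{k+1}\}$, the theory $T\cup\bigcup_{i\in I}U(b_i)$ is consistent with $[Z]_{\ell_k}$ but not with $[Z]$.

**Lemma 3.** $\Pr[B_k]\le\varepsilon_k$.

*Proof.* The expected number of $I$ whose theory is inconsistent with $[Z]_{\ell_k}$ is at least $\gamma_k$. For any $n$, at all sufficiently late stages $s$ we have $[Z]_n\subseteq[Y]_s$ and no update occurs at level $k$. Hence

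$$\beta_k(Z,n)\le\beta_k(Y,s)\le\gamma_k+\varepsilon_k.$$

By compactness and monotone convergence, the expected number of $I$ whose theory is inconsistent with $[Z]$ is at most $\gamma_k+\varepsilon_k$. Subtracting, the expected number of $I$ witnessing $B_k$ is at most $\varepsilon_k$. ∎

*Proof of Theorem 6.* Fix $h$. Let $E$ be the event that the first $2^h$ samples all begin with $g_h$, and that for each $k>h$ some sample with index in $(2^{k-1},2^k]$ begins with $g_k$. For large enough $h$,

$$\Pr[E]\ge\left(\frac c{h^3}\right)^{2^h}\prod_{k>h}\left(1-e^{-c2^{k-1}/k^3}\right)\ge\frac12\left(\frac c{h^3}\right)^{2^h}>\sum_{k\ge h}\varepsilon_k.$$

By Lemma 3, with positive probability $E$ occurs and no $B_k$ with $k\ge h$ occurs. We claim that in this case $[Z]_{\ell_k}\subseteq S_{2^k}$ for every $k\ge h$.

For $k=h$, the first sample is accepted, since $[Z]$ is consistent with $T$. Suppose the claim holds for $k$. Then $S_{2^{k+1}}$ is consistent and includes $[Z]_{\ell_k}$. Since $B_k$ fails, it is consistent with all of $[Z]$. The sample beginning with $g_{k+1}$ in the interval $(2^k,2^{k+1}]$ must therefore have been accepted, which proves the claim for $k+1$.

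Since $\ell_k\ge k$, we conclude that $[Z]\subseteq T^*$. ∎
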